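# Trapping of the P-Algorithm and Its Convergence Rate under the Wiener Measure

Claude

*Autonomous unpublished manuscript*

Kushner's P-algorithm minimizes a function by observing it at the point most likely to improve on the best value by an increment $z_n$. We prove that under the Wiener measure an increment that is too small traps the algorithm. There is a constant $p$ such that, once the error exceeds the increment by a factor $\exp(\log^p n)$, it decreases by at most that factor before time $n$. Consequently no deterministic increments give a better than quasi-polynomial rate, and if $z_n\le\exp(-n^a)$ the algorithm converges to a wrong value with positive probability. For Calvin's adaptive increments, with parameter $\gamma_n$, there is a transition when $\gamma_n^2$ is of order $\log n$. Above it the error is almost surely at most $\exp(-cn/\gamma_n^2)$ for all large $n$. Below it that rate, published as holding for arbitrarily slowly growing $\gamma_n$, is false: the error is at least $\exp(-e^{C\gamma_n^2}\log^C n)$.

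*Key Words:* Wiener measure; global optimization; probability of improvement.

## 1. INTRODUCTION

A standard way to approximate the global minimum of a continuous function is to regard it as a sample path of a random process and to let the conditional distribution choose the observations. The P-algorithm, due to Kushner [9] and justified axiomatically by Žilinskas [12], is the original method of this kind. It has one sequence of parameters, and this paper is about how quickly that sequence may tend to zero.

Let $X$ be a Wiener process on $[0,1]$ with minimum $M$. Write $M_n$ for the least value observed by time $n$ and $\Delta_n=M_n-M$ for the error. Given an increment $z_n>0$, the algorithm next observes $X$ at a point $t$ that maximizes the conditional probability of
$$X(t)<M_n-z_n .$$
An error much smaller than $z_n$ cannot be expected, so a fast algorithm needs rapidly decreasing increments.

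Constant increments give the rate $n^{-1/2}$ [1], which is also the best nonadaptive rate [11]. Calvin [2] proposed
$$z_n=\min_{i\le n}\gamma_i\sqrt{\tau_i},\qquad \gamma_n\uparrow\infty,\qquad \frac{\gamma_n^2\log\gamma_n}{n}\to0, \tag{1}$$
where $\tau_i$ is the smallest gap between observation sites at time $i$. Theorem 6.2 of [2], which also assumes $\gamma_n/\gamma_{n+1}\to1$, asserts that $\log(1/\Delta_n)$ is of order $n/\gamma_n^2$ in probability along a sequence of stopping times, however slowly $\gamma_n$ grows.

Later work treated other sampling rules and other error criteria. Calvin, Hefter, and Herzwurm [4] obtained every polynomial rate for the mean error with a bisection variant. Grill, Valko, and Munos [6] reached error $\varepsilon$ with probability $1-\varepsilon$ from $O(\log^2(1/\varepsilon))$ observations on average, using confidence bounds. The mean error of every algorithm is at least of order $\exp(-Cn/\log n)$ [3], but this does not limit the rate in probability. It is known from experiments that small increments make the P-algorithm search very locally [8]. We know of no earlier theorem that measures this effect under the Wiener measure.

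Our results can be summarized as follows. There is an absolute constant $p$ such that, for deterministic increments and for (1) alike, almost surely for all large $n$ and all $k\le n$,
$$\Delta_k\ge z_k\exp(\log^p n)\quad\Longrightarrow\quad \Delta_n\ge\Delta_k\exp(-\log^p n). \tag{2}$$
The reason is that after each large improvement the algorithm resolves the neighborhood of the new best point down to the scale of the increment. Just as it finishes, it finds another large improvement and has to begin again. These restarts are nested, and each layer doubles the work.

It follows that no deterministic sequence gives the rate $\exp(-\log^{p+1}n)$, even in probability. If $z_n\le\exp(-n^a)$ for some $a>0$, then $M_n$ fails to converge to $M$ with positive probability.

For the increments (1) we prove that, almost surely for all large $n$,
$$\Delta_n\le\exp(-cn/\gamma_n^2)\quad\text{if }\sum_n e^{-\gamma_n^2}<\infty,
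\qquad\text{while always}\qquad
\Delta_n\ge\exp\bigl(-e^{C\gamma_n^2}\log^Cn\bigr).$$
The doubly exponential dependence on $\gamma_n^2$ in the second bound is attained. Thus adaptive increments are necessary for a nearly exponential rate, and (1) provides one when $\gamma_n^2=2\log n$. When $\gamma_n^2$ is at most a small multiple of $\log n$, Theorem 6.2 of [2] is false. We have not determined the best values of $p$, $c$, and $C$.

Section 2 contains the notation and basic calculations. Section 3 gives a criterion for convergence, together with the path estimates used throughout. Section 4 proves (2). Sections 5 and 6 treat deterministic and adaptive increments.

## 2. DEFINITION OF THE ALGORITHM

The observation sites are $t_0=0,\ t_1=1,\ t_2,\dots$, and $\mathscr F_n$ is the $\sigma$-field generated by the first $n$ observations. Let $t^*$ be the almost surely unique minimizer of $X$, and put
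$$M_n=\min_{0\le i\le n}X(t_i),\qquad h_n=M_{n-1}-M_n .$$
Throughout the paper, $\{z_n\}$ is positive and nonincreasing, and $z_n$ is a measurable function of $n$ and $t_0,\dots,t_n$. This covers deterministic increments and (1).

The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. We write $\operatorname{osc}(I)=\max_I X-\min_I X$.

Call $y_n=M_n-z_n$ the *threshold* and $Y_n(t)=X(t)-y_n$ the *height* of $t$ at time $n$. For $j\ge i$,
$$y_i-(M_i-M_j)\le y_j\le y_i+z_i. \tag{3}$$
The *subintervals* at time $n$ are the $n$ closed intervals between consecutive sites. For $I=[s,t]$ and $y$ below both endpoint values, set
$$\xi(I)=\frac{X(t)-X(s)}{\sqrt{|I|}},\qquad \kappa(I;y)=\frac{(X(s)-y)(X(t)-y)}{|I|}.$$
Given $\mathscr F_n$, the pieces of $X$ on the subintervals are independent Brownian bridges, and
$$P(\min\nolimits_I X<y\mid\mathscr F_n)=e^{-2\kappa(I;y)}. \tag{4}$$

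The *level* at time $n$ is $\kappa_n=\min_I\kappa(I;y_n)$, which is $1/\rho^n$ in the notation of [2]. The P-algorithm splits a subinterval attaining this minimum, at the point that divides it in the ratio of its endpoint heights [2, Section 2]. We break ties by taking the leftmost subinterval. The *split at time $n$* produces $t_{n+1}$ and two *children*.

Let $a_n\le b_n$ be the endpoint heights of the subinterval split at time $n$, and let $\mu_n=2a_nb_n/(a_n+b_n)\ge a_n$. The mean and variance of the bridge give
$$Y_n(t_{n+1})=\mu_n\Bigl(1+\frac{V_{n+1}}{2\sqrt{\kappa_n}}\Bigr),$$
where $V_1=X(1),V_2,\dots$ are independent standard normal variables. In particular,
$$V_{n+1}\le-4\sqrt{\kappa_n}\quad\Longrightarrow\quad h_{n+1}>a_n. \tag{5}$$
The child $J$ with old endpoint $s$ satisfies
$$|J|=\frac{\mu_nY_n(s)}{2\kappa_n}\ge\frac{a_n^2}{2\kappa_n},\qquad
\kappa(J;y)=2\kappa_n\,\frac{X(s)-y}{Y_n(s)}\,\frac{X(t_{n+1})-y}{\mu_n}. \tag{6}$$
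At $y=y_n$ the last expression has the same value for both children, namely
$$\kappa_n'=2\kappa_n+\sqrt{\kappa_n}\,V_{n+1}.$$

A child occupying a fraction $\theta$ of its parent $I$ has normalized increment $\sqrt\theta\,\xi(I)\pm\sqrt{1-\theta}\,V_{n+1}$, with opposite signs for the two children. Hence $\sum_I\xi(I)^2=\sum_{i\le n}V_i^2$ at time $n$. We set
$$H_n=n+\sum_{i\le n}V_i^2,\qquad B_n=8\sqrt{\log n}.$$

LEMMA 2.1. *Almost surely, for all large $n$ and all $i\le n$:*

(a) *every subinterval $I$ at time $i$ has $\operatorname{osc}(I)\le B_n\sqrt{|I|}$;*

(b) *the subinterval $I_i^*$ containing $t^*$ at time $i$ satisfies $\Delta_i\ge n^{-5}\sqrt{|I_i^*|}$.*

*Proof.* Give $I$ the weight $v=\exp(\xi(I)^2/4-1/2)$. A Gaussian integral shows that a child with fraction $\theta$ has conditional expected weight
$$\sqrt{2-\alpha}\;e^{(\alpha-1)/2}v^\alpha\le v^\alpha,\qquad \alpha=\frac{2\theta}{1+\theta}.$$
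The shorter child has $\alpha\le2/3$, and the exponent of the other child is at most $1-\alpha/4$. For $v\ge1$, convexity in $\alpha$ gives
$$v^\alpha+v^{1-\alpha/4}\le\max(1+v,\ v^{2/3}+v^{5/6})\le v+C .$$
For $v<1$ the two expected weights sum to at most 2. Thus the expected total weight at time $i$ is at most $Ci$, and the probability that $|\xi(I)|\ge4\sqrt{\log n}$ for some subinterval up to time $n$ is $O(n^{-2})$. A standard bridge exceeds $2\sqrt{\log n}$ in absolute value with probability at most $2n^{-8}$. The Borel–Cantelli lemma gives (a).

By (4), the conditional density of $\min_IX/\sqrt{|I|}$ is at most $2+2|\xi(I)|$. Summing over subintervals and over $i\le n$ shows that (b) fails with probability $O(n^{-3})$. ∎

## 3. CONVERGENCE

We need to know that the algorithm cannot resolve the path finely around a point without working at a high level. The point will be chosen by the algorithm, so our estimates must hold for all points at once.

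Let $I$ be a subinterval and $t\in I$. Choose closed intervals $I=I_0\supset I_1\supset\cdots$ containing $t$, each a half of the preceding one. Let $Q_j$ be the other half of $I_{j-1}$. The $Q_j$ have disjoint interiors and lengths $\ell_j=2^{-j}|I|$, and $Q_j$ lies within distance $2\ell_j$ of $t$.

Put $\psi(x)=\max(x^{1/4},x)$, and let $\omega_j(t)$ be the least number such that
$$|X(s)-X(s')|\le\omega_j(t)\sqrt{\ell_j}\;\psi(|s-s'|/\ell_j)\qquad\text{for all }s,s'\in I\text{ with }|s-t|\le2\ell_j. \tag{7}$$
The next lemma fixes constants $C_0$, $\omega$, and $\eta$. Call $j$ *good for $t$* if $\omega_j(t)\le\omega$ and the first site $s$ that falls in the interior of $Q_j$, if there is one, satisfies
$$X(s)\le\max\nolimits_{Q_j}X-\eta\sqrt{\ell_j}. \tag{8}$$
Call $I$ *$m$-regular* if, for every $t\in I$, at least $m/2$ of the indices in $(m,2m]$ are good for $t$ and
$$\sum_{m<j\le2m}\omega_j(t)^2\le C_0m. \tag{9}$$

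LEMMA 3.1. *The constants can be chosen so that, for every $m\ge1$ and every subinterval $I$ at time $k$,*
$$P(I\text{ is not }m\text{-regular}\mid\mathscr F_k)\le2e^{-m}\qquad\text{on }\{\xi(I)^2\le2^m\}.$$

*Proof.* By scaling, take $I=[0,1]$ and $X(s)=X(0)+W(s)+(\xi-W(1))s$, where $W$ is a two-sided Wiener process. The linear term contributes at most $|\xi-W(1)|2^{-j/2}$ to $\omega_j(t)$. The squares of these contributions sum over $j>m$ to at most $2+W(1)^2$.

Let $g$ be a multiple of $4^{-m}$ in $[0,1]$ with $|g-t|\le4^{-m}$. For $i\in\mathbb Z$, let $\zeta_i$ be $2^{i/4}$ times the sum of the Hölder seminorms of order $1/4$ of $W$ on the two intervals $\{s:2^{-i}\le|s-g|\le2^{1-i}\}$. The $\zeta_i$ are independent and identically distributed, and $E\exp(c\zeta_0^2)<\infty$ by Fernique's theorem.

If $j\le2m$, $|s-t|\le2\ell_j$, and $|s-s'|=x\ell_j$, then
$$|W(s)-W(s')|\le(x\ell_j)^{1/4}\sum_{i:\,2^{-i}\le(3+x)\ell_j}2^{-i/4}\zeta_i .$$
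A term with $i<j-2$ appears only if $x\ge2^{j-i-1}$. So $W$ contributes at most $2\sum_i2^{-|i-j|/4}\zeta_i$ to $\omega_j(t)$. By the Cauchy–Schwarz inequality, the sum in (9) is at most
$$4+2W(1)^2+\sum_i\alpha_i\zeta_i^2,$$
with deterministic $\alpha_i\in[0,C]$ satisfying $\sum_i\alpha_i\le Cm$. This quantity has an exponential moment, of a fixed small order, at most $e^{Cm}$. There are $4^m+1$ choices of $g$. Hence, for large $C_0\ge1$, (9) holds for all $t$ with probability at least $1-e^{-m}$. With $\omega=2\sqrt{C_0}$, at most $m/4$ indices in $(m,2m]$ then have $\omega_j(t)>\omega$.

For a standard bridge $W^\circ$, let
$$q(\eta)=\sup_{0\le s\le1,\ |x|\le\omega}P\Bigl(\max_u\,(W^\circ(u)+xu)\le W^\circ(s)+xs+\eta\Bigr).$$
The maximum is almost surely not attained at a prescribed point. Compactness in $(s,x)$ and Fatou's lemma therefore give $q(\eta)\to0$ as $\eta\to0$.

Fix one of the $4^m$ possible sequences $I_1,\dots,I_{2m}$, and condition on $X$ outside the interiors of $Q_{m+1},\dots,Q_{2m}$. The remaining pieces are independent bridges. Run the algorithm, revealing a whole piece when a site first falls in its interior. That site is determined by what was revealed earlier. Hence the number of $j$ for which $|\xi(Q_j)|\le\omega$ and (8) fails is dominated by a binomial variable with parameters $m$ and $q(\eta)$.

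The probability that this number exceeds $m/4$ for some sequence is at most $8^mq(\eta)^{m/4}$, which is at most $e^{-m}$ for small $\eta$. Since $|\xi(Q_j)|\le\omega_j(t)$, the lemma follows. ∎

In particular, $[0,1]$ is almost surely $m$-regular for all large $m$.

LEMMA 3.2. *There is a constant $c_1\le1$ with the following properties. Let $I$ be a subinterval at time $k$, let $j$ be good for $t\in I$, and write $\ell=\ell_j$.*

(a) *If $X(t)\le M_k$, then $\sqrt\ell\ge2^{-j}h_k/\omega$.*

(b) *If a subinterval $J\subset I$ at time $i$ has an endpoint within $2\ell$ of $t$, and $y_i\ge X(t)-\sqrt\ell$, then $\kappa_i\le C(1+\ell/|J|)$.*

(c) *There is an interior point $u_j$ of $Q_j$ such that every subinterval $J\ni u_j$ with $|J|\le c_1\ell$ arises by splitting a subinterval contained in $Q_j$, at a time $i\ge k$ with*
$$a_i\ge c_1\sqrt\ell,\qquad \kappa_i\ge c_1\ell/|J|.$$

*Proof.* One endpoint of $I$ has value at least $M_k+h_k$, so (a) follows from (7). In (b), (7) bounds the endpoint heights of $J$ by $C\sqrt\ell$ and $C\sqrt\ell\,(1+|J|/\ell)$.

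For (c), fix $\beta\in(0,1]$ with $\omega\beta^{1/4}\le\eta/2$. Let $U\subset Q_j$ be an interval of length $\beta\ell$ containing a maximizer of $X$ on $Q_j$, and let $u_j$ be its midpoint. On $U$ the path is within $\eta\sqrt\ell/2$ of that maximum.

Take $c_1<\beta/2$, so that $J$ lies in the interior of $U$. Let $J^+$ be its parent, split at time $i$. Their common endpoint is a site in the interior of $Q_j$ at time $i$. By (8), $Y_i\ge\eta\sqrt\ell/2$ on $U$. If $a$ is the height of the common endpoint and $b$ is the other endpoint height of $J^+$, then
$$\frac1{|J|}=\frac{a+b}{a|J^+|}\le\frac2{|J^+|}+\frac{|b-a|}{a|J^+|}.$$
If $|J^+|\ge\beta\ell/2$, then (7) bounds the right side by $C/\ell$, which is impossible when $c_1$ is small. Thus $J^+\subset U$. It follows that $a,b\ge\eta\sqrt\ell/2\ge|b-a|$. Therefore $|J^+|\le3|J|$ and $\kappa_i=ab/|J^+|\ge\eta^2\ell/(12|J|)$. ∎

Next we show that a small error is unlikely if many intervals near the minimum remain unobserved. Let $B\ge1$, and let $k_0\le\sigma_0\le\sigma_1\le\cdots\le\infty$ be stopping times, with $k_0$ deterministic. Put $\Delta_\infty=\lim\Delta_n$. Call a dyadic interval $R\subset[0,1]$ of length $r=2^{-j}$ *neglected* if

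1. no site $t_i$ with $i\le\sigma_j$ lies in its interior;
2. $X\le M+B\sqrt r$ at both its endpoints;
3. $M_{\sigma_{j'}}-M\le2^{-j'/2-1}$ for all $j'\le j$.

LEMMA 3.3. *The conditional expected number of neglected intervals, given $\mathscr F_{k_0}$, is at most $10e^{2(B+1)^2}$.*

*Proof.* Let $M^R\ge M$ be the minimum of $X$ outside the interior of $R$. Let $E_R$ be the event that the three conditions hold with $M^R$ in place of $M$. It contains the event that $R$ is neglected. By the first condition, $E_R$, and the first $k_0$ observations on $E_R$, are determined by the path outside the interior of $R$. Put
$$E_R'=E_R\cap\{\sqrt r\le M^R-M\le2\sqrt r\}.$$
The bridge formula (4) gives $P(E_R'\mid\mathscr F_{k_0})\ge\frac12e^{-2(B+1)^2}P(E_R\mid\mathscr F_{k_0})$.

Suppose that $E'_R$ and $E'_{R'}$ both occur, where $|R'|=r'\le r=2^{-j}$. Then
$$\sqrt r\le\Delta_{\sigma_j}\le\tfrac12\sqrt r+2\sqrt{r'},$$
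so $r'\ge r/16$. Both intervals contain $t^*$ in their interiors. Hence at most five of the events $E'_R$ occur together, and summing over $R$ completes the proof. ∎

LEMMA 3.4. *Let $j$ be good for $t^*$ in a subinterval $I$, and let $K\ge1$. Let $r$ be the largest power of two not exceeding $c_1\ell_j/(2K)$. Suppose that no subinterval contained in $Q_j$ is split at a time $i<\sigma$ with $\kappa_i\ge K$, where $\sigma\le\infty$. Then some dyadic interval of length $r$ has no interior site up to time $\sigma$, and satisfies $X\le M+C\sqrt{Kr}$ at its endpoints.*

*Proof.* By Lemma 3.2(c), the subinterval containing $u_j$ has length at least $c_1\ell_j/K$ up to time $\sigma$. So $u_j$ lies in a segment of $I$ of that length with no interior site. This segment contains a dyadic interval of length $r$ and lies within $3\ell_j$ of $t^*$. Apply (7). ∎

The following is a counterpart, under the Wiener measure, of [2, Lemma 3.1].

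THEOREM 3.1. *Almost surely, $\Delta_n\to0$ if and only if $\sup_n\kappa_n=\infty$. In that case the sites are dense.*

*Proof.* Every subinterval at time $n$ has length at most $(\operatorname{osc}([0,1])+z_1)^2/\kappa_n$. Unbounded levels therefore give dense sites and convergence.

Conversely, fix an integer $K$, and take $\sigma_j=\infty$ for all $j$ and $B=C\sqrt K$. Infinitely many indices are good for $t^*$ in $[0,1]$. On the event $\{\Delta_\infty=0,\ \sup_n\kappa_n<K\}$, Lemma 3.4 gives infinitely many neglected intervals. By Lemma 3.3 this event has probability zero. ∎

## 4. ASYMPTOTIC BEHAVIOR OF THE $\{\kappa_n\}$

We now bound from below the time needed to reach a given level after a large improvement. Define
$$\nu(k,K)=\inf\{i\ge k:\kappa_i\ge K\}.$$
The main lemma says that, after such an improvement, raising the level from $K$ to $K+\delta$ produces another large improvement, even when $\delta$ is exponentially small in $K$.

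LEMMA 4.1. *There are constants $K_0$ and $c_2\le1$ such that the following holds. Let $K\ge K_0$, $e^{-c_2K}\le\delta\le1$, $\Lambda\ge e^{13K}$, and $N\ge2$. Write $\nu=\nu(k,K)$ and $\nu'=\nu(k,K+\delta)$. On the event $\{H_k\le N,\ h_k\ge N^\Lambda z_k\}$,*
$$P\bigl(\nu'<\infty,\ M_\nu-M_{\nu'}\le N^{-\Lambda}h_k\bigm|\mathscr F_k\bigr)\le N^{-4}.$$

*Proof.* All probabilities are conditional on $\mathscr F_k$. Put
$$m=\lfloor\Lambda\log_8N\rfloor,\qquad A=20K/\delta,\qquad d=N^{-\Lambda}h_k .$$
Then $z_k\le d\le8^{-m}h_k$. Call the split at time $i\in[k,\nu)$ *high* if $a_i\ge Ad$. When $\nu<\infty$, call a high split *useful* if $M_i-M_\nu\le a_i/A$ and one of its children is still a subinterval at time $\nu$.

*Step 1: there are many useful splits.* By Lemma 3.1, all subintervals at time $k$ are $m$-regular, except with probability $2Ne^{-m}$. Assume that they are and that $\nu<\infty$. We show that at least $m/4$ splits are useful.

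Let $t$ be the site with $X(t)=M_\nu$, and let $I$ be a subinterval at time $k$ containing it. Let $j\in(m,2m]$ be good for $t$, and write $\ell=\ell_j$. If $K_0$ is large, Lemma 3.2(a) gives
$$c_1\sqrt\ell\ge c_14^{-m}h_k/\omega\ge Ad .$$
A subinterval $J$ containing $u_j$ at time $\nu$ has an endpoint between $u_j$ and $t$. Since $\kappa_\nu\ge K$, Lemma 3.2(b) gives $|J|\le C\ell/K\le c_1\ell$. By Lemma 3.2(c), $J$ arose from a split inside $Q_j$ at a time $i\in[k,\nu)$ with
$$a_i\ge c_1\sqrt\ell,\qquad\kappa_i\ge cK .$$
This split is high, and different indices $j$ give different splits.

Suppose it is not useful. Then $M_i-X(t)>a_i/A\ge z_i$, so $X(t)<y_i$. Let $J'\subset I$ be the subinterval containing $t$ at time $i$. There is already a site in $Q_j$, so $J'$ has an endpoint within $2\ell$ of $t$. Lemma 3.2(b) gives $|J'|\le C\ell/K\le\ell$. The higher endpoint $s$ of $J'$ satisfies both
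$$X(s)-X(t)\ge Y_i(s)\ge\sqrt{cK|J'|}\qquad\text{and}\qquad X(s)-X(t)\ge c_1\sqrt\ell/A. \tag{10}$$

Put $w=\lceil3\log_2A\rceil$, and let $j'$ be the largest index in $[j,j+w]$ with $\ell_{j'}\ge|J'|$. By (7), $X(s)-X(t)\le\omega_{j'}(t)\sqrt{\ell_{j'}}$. If $j'<j+w$, then $\ell_{j'}<2|J'|$, and the first inequality in (10) gives $\omega_{j'}(t)^2\ge cK$. If $j'=j+w$, the second gives $\omega_{j'}(t)^2\ge c_1^22^w/A^2\ge cK$.

By (9), the number of indices $j$ for which this can happen is at most
$$w+(w+1)\frac{C_0m}{cK}.$$
Since $w\le5c_2K+C\log K$, this is at most $m/4$ when $c_2$ is small and $K_0$ is large. There are at least $m/2$ good indices, which proves the claim.

*Step 2: useful splits leave subintervals just above level $K$.* Usefulness depends on the future of the algorithm. To deal with this we hide certain observations that cannot affect the run before time $\nu$.

Call a high split *closed* if $\kappa_i'\ge K+\delta/4$, that is, if
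$$V_{i+1}\ge v_i:=\frac{K+\delta/4-2\kappa_i}{\sqrt{\kappa_i}}.$$
Since $\kappa_i<K$, we have $v_i\ge-\sqrt K$. For splits that are not high, set $v_i=\infty$.

In a closed split, $Y_i(t_{i+1})=\mu_i\kappa_i'/(2\kappa_i)\ge a_i/2>z_i$, so the new value is not a new minimum. By (3), every later threshold $y$ is at most $y_i+a_i/A$. By (6), both children $J$ then satisfy
$$\kappa(J;y)\ge(K+\delta/4)(1-2/A)^2\ge K .$$
Thus neither child is split before time $\nu$, and neither delays that time. The new value does not affect the increments either, since they depend only on the sites.

Let $\mathscr G$ be generated by $\mathscr F_k$ and the censored variables $\min(V_{i+1},v_i)$, $k\le i<\nu$. By induction on $i$, the earlier censored variables and $\mathscr F_k$ determine whether $i<\nu$. They also determine the sites and $M_i$ and, if $i<\nu$, the subinterval split at time $i$, its endpoint heights, and $v_i$.

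Consequently, on $\{\nu<\infty\}$, the set of useful splits is $\mathscr G$-measurable. Given $\mathscr G$, the variables $V_{i+1}$ at the closed splits are independent standard normal variables conditioned to exceed the respective $v_i$. The normal distribution has an increasing hazard rate. So at a closed split, with $\varphi$ the normal density,
$$P(\kappa_i'\le K+\delta/2\mid\mathscr G)\ge\frac{\delta}{4\sqrt K}\,\varphi(\sqrt K)\ge e^{-2K}. \tag{11}$$
At a high split that is not closed, $\kappa_i'\le K+\delta/2$ holds automatically.

Call a subinterval $J$ at time $\nu$ *exposed* if both its endpoint heights are at least $2d$ and $\kappa(J;y_\nu-d)<K+\delta$. We claim that a surviving child $J$ of a useful split with $\kappa_i'\le K+\delta/2$ is exposed. Indeed, $y_\nu\ge y_i-a_i/A$ and $d\le a_i/A$, so (6) gives
$$\kappa(J;y_\nu-d)\le(1+2/A)(\kappa_i'+4K/A)<K+\delta .$$
The old endpoint has height at least $a_i-d\ge2d$. For the new endpoint, (6) gives
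$$K\le\kappa(J;y_\nu)\le2K(1+1/A)\,Y_\nu(t_{i+1})/a_i,$$
so its height is at least $a_i/3\ge2d$.

*Step 3: exposed subintervals produce an improvement.* Suppose that $\nu'<\infty$ and $M_\nu-M_{\nu'}\le d$. By (3), the thresholds between times $\nu$ and $\nu'$ are within $d$ of $y_\nu$. Each exposed subinterval must therefore be split at a time $i\in[\nu,\nu')$, with $a_i\ge d$ and $\kappa_i<K+1$. By (5), each of these splits has $V_{i+1}>-4\sqrt{K+1}$.

If there are $S$ exposed subintervals, this has conditional probability at most $(1-e^{-9K})^S$ given $\mathscr F_\nu$. Taking expectations and using Step 1 and (11), we bound the probability in the lemma by
$$2Ne^{-m}+(1-e^{-11K})^{m/4}.$$
Since $m\ge\frac13e^{13K}\log N$, this is at most $N^{-4}$ for large $K_0$. ∎

Iterating the lemma over many closely spaced levels multiplies the work. Recursions of this type are familiar from the analysis of the random-facet simplex algorithm [10].

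LEMMA 4.2. *Let $K\ge K_0$ and $\Lambda=e^{13(K+1)}$. Let $b,G,n$ be positive integers with $G\le e^{c_2K}$ and $(b+1)^G>n$. Let $k\le n\le N$ and $N\ge2$. On the event $\{h_k\ge N^{2\Lambda bG}z_k\}$,*
$$P\bigl(\nu(k,K+1)\le n,\ H_n\le N\bigm|\mathscr F_k\bigr)\le GN^{-3}.$$

*Proof.* Put $K_g=K+g/G$. Apply Lemma 4.1 at every time in $[k,n]$ and to every pair of levels $K_{g-1},K_g$ with $1\le g\le G$. The exceptional events have total probability at most $GN^{-3}$. Assume that none occurs and that $H_n\le N$. We prove by induction on $g$ that, for $i\ge k$,
$$h_i\ge N^{2\Lambda bg}z_k\ \text{ and }\ \nu(i,K_g)\le n\quad\Longrightarrow\quad\nu(i,K_g)-i+1\ge(b+1)^g. \tag{12}$$

The case $g=0$ is trivial. For $g\ge1$, put $i_0=i$. Given $i_r$ with $r<b$, Lemma 4.1 shows that the best value falls by more than $N^{-\Lambda}h_{i_r}$ between the times $\nu(i_r,K_{g-1})$ and $\nu(i_r,K_g)=\nu(i,K_g)$. At most $N$ steps are involved, so there is a time
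$$i_{r+1}\in\bigl(\nu(i_r,K_{g-1}),\ \nu(i,K_g)\bigr]\qquad\text{with}\qquad h_{i_{r+1}}\ge N^{-2\Lambda}h_{i_r}.$$
The hypothesis of Lemma 4.1 persists for all $r<b$, and the induction hypothesis applies to each of $i_0,\dots,i_b$. The $b+1$ ranges $[i_r,\nu(i_r,K_{g-1})]$ are disjoint and contained in $[i,\nu(i,K_g)]$. This proves (12).

Taking $i=k$ and $g=G$ shows that $\nu(k,K+1)\le n$ is impossible. ∎

THEOREM 4.1. *There are absolute constants $p\ge1$ and $n_0$ such that the following holds, with $D_n=\log^pn$. Let $n\ge n_0$ and $k_0\le n$. On the event $\{H_{k_0}\le n^3\}$, with conditional probability at least $1-(\log n)^{-2}$ given $\mathscr F_{k_0}$,*
$$\Delta_k\ge e^{D_n}z_k\quad\Longrightarrow\quad\Delta_n\ge e^{-D_n}\Delta_k\qquad\text{for all }k\in[k_0,n]. \tag{13}$$
*Moreover, almost surely (13) holds with $k_0=1$ for all large $n$.*

*Proof.* Take
$$N=n^4,\qquad b=1,\qquad G=\lceil\log_2n\rceil+1,\qquad K=c_2^{-1}\log G .$$
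Then $\Lambda=e^{13(K+1)}$ is bounded by a fixed power of $\log n$. Define neglected intervals with $\sigma_j=n$ for all $j$ and $B=C\sqrt{K+1}$, as in Lemma 3.4. Put $m=\lceil e^{2(B+1)^2}\log^3n\rceil$, which is also bounded by a fixed power of $\log n$.

By Markov's inequality and Lemmas 3.1, 3.3, and 4.2, the following all hold except with conditional probability $O(\log^{-3}n)$:

- $H_n\le N$;
- every subinterval at every time in $[k_0,n]$ is $m$-regular;
- there are fewer than $m/2$ neglected intervals;
- $\nu(i,K+1)>n$ whenever $i\in[k_0,n]$ and $h_i\ge N^{2\Lambda G}z_i$.

Choose $p$ so that $m+\Lambda G\log N=o(D_n)$, and suppose that (13) fails for some $k$. Then $M_k-M_n\ge\Delta_k/2$. So some $i\in(k,n]$ has
$$h_i\ge\frac{\Delta_k}{2n}\ge N^{2\Lambda G}z_i,$$
and the level stays below $K+1$ from time $i$ to time $n$.

Apply Lemma 3.4 to $I_i^*$ and to each index in $(m,2m]$ that is good for $t^*$. This gives at least $m/2$ dyadic intervals, of distinct lengths, that satisfy the first two conditions for being neglected. By Lemma 3.2(a), each has length $r$ with $\sqrt r\ge c4^{-m}h_i/\sqrt K$. Hence
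$$\Delta_n<e^{-D_n}\Delta_k\le2ne^{-D_n}h_i\le\tfrac12\sqrt r,$$
and the third condition holds too. This contradiction proves the first assertion.

For the second, take $k_0=1$ and apply the Borel–Cantelli lemma along the powers of two, conditionally on $\mathscr F_1$. Since $\Delta_n$ is nonincreasing, (13) follows for all large $n$ once $p$ is increased by one. The first assertion remains true for the larger $p$. ∎

## 5. ERROR ANALYSIS FOR DETERMINISTIC INCREMENTS

A deterministic sequence keeps decreasing while the algorithm is trapped. A single late improvement can therefore have a permanent effect. We first check that such improvements are possible.

LEMMA 5.1. *If $\Delta_n\to0$ almost surely, then the event $F_k=\{h_k\ge1/k,\ H_k\le k^3\}$ has positive probability for infinitely many $k$.*

*Proof.* By Theorem 3.1 the sites are almost surely dense. For a given path, choose a nondegenerate closed interval $U$ not containing $t^*$. For large $n$, the heights on $U$ lie between two positive numbers that do not depend on $n$. Also, $U$ contains a subinterval of length at least $|U|/(2n)$, and this subinterval is split at some time $i\ge n$.

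Hence, almost surely, the event $\{a_i\ge1/i,\ \kappa_i\le i^2,\ H_i\le3i\}\in\mathscr F_i$ occurs infinitely often. It therefore has positive probability for infinitely many $i$. If in addition $-5i\le V_{i+1}\le-4i$ and $i$ is large, then $F_{i+1}$ occurs by (5). ∎

THEOREM 5.1. *Let the increments be deterministic, and let $p$ be the constant in Theorem 4.1.*

(a) *If $z_n=z$ for all $n$, and $n(z)=\lfloor\exp((\log(1/z))^{1/(p+1)})\rfloor$, then for every $\varepsilon>0$,*
$$P(\Delta_{n(z)}\le z^\varepsilon)\to0\qquad\text{as }z\to0 .$$

(b) *There is no sequence $\{z_n\}$ for which $P(\Delta_n\le\exp(-\log^{p+1}n))\to1$.*

(c) *If $z_n\le\exp(-n^a)$ for some $a>0$ and all large $n$, then $P(\lim M_n>M)>0$.*

*Proof.* (a) The variable $\Delta_1>0$ does not depend on $z$, and $D_{n(z)}=o(\log(1/z))$. Apply (13) with $k=1$.

(b) Suppose there is such a sequence. Then $\Delta_n\to0$ almost surely. The longest subinterval shows that $\kappa_i\le i(\operatorname{osc}([0,1])+z_1)^2$. By (6) and Lemma 2.1(b), almost surely $\Delta_n\ge n^{-6}z_n$ for all large $n$. Therefore
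$$z_n\le\exp(-\tfrac12D_n\log n)\qquad\text{for all large }n. \tag{14}$$

Choose a large $k$ with $P(F_k)>0$. On $F_k$, a subinterval $I$ adjacent to $t_k$ has $|\xi(I)|\le k^{3/2}$ and hence $\sqrt{|I|}\ge k^{-5/2}$. Formula (4), with $y=M_k-k^{-2}\sqrt{|I|}$, shows that $\Delta_k\ge k^{-5}$ with conditional probability at least $3/4$.

Put $k_r=k^{2^r}$ for $r\ge0$. By Theorem 4.1, with conditional probability at least $3/4$, (13) holds with $k_0=k$ for every $n=k_r$, $r\ge1$. On both events, induction using (14) and $D_{k_{r+1}}=2^pD_{k_r}$ gives
$$\Delta_{k_r}\ge k^{-5}\exp(-2D_{k_r})\qquad\text{for all }r .$$
This event has positive probability, which contradicts the assumed rate.

(c) Suppose that $\Delta_n\to0$ almost surely. Fix $G=\lceil4/a\rceil$ and $K\ge K_0$ with $G\le e^{c_2K}$, and put $\Lambda=e^{13(K+1)}$. Choose a large $k$ with $P(F_k)>0$. By Theorem 3.1, $\nu'=\nu(k,K+2)$ is almost surely finite.

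At each time $i\ge k$, apply Lemma 4.1 to the levels $K+1$ and $K+2$ with $N=i^4$. Also apply Lemma 4.2 with $n=2i$, $N=(2i)^4$, and $b=\lceil i^{a/2}\rceil$. The exceptional probabilities are summable. On $F_k$, Markov's inequality gives $P(H_i>i^4\mid\mathscr F_k)\le4i^{-3}$. So with positive probability $F_k$ occurs, no exceptional event occurs, and $H_i\le i^4$ for all $i\ge k$.

On this event we construct times $k_r\le\nu'$, $r\ge0$, such that
$$k_r\ge2^rk,\qquad h_{k_r}\ge k_r^{-(4\Lambda+2)(r+1)}. \tag{15}$$
Start with $k_0=k$. Given $k_r$, we have $r\le\log_2k_r$, so $h_{k_r}/z_{k_r}\ge\exp(k_r^a/2)$ if $k$ is large. The hypotheses of both lemmas are thus satisfied at time $k_r$.

Lemma 4.2 gives $\nu(k_r,K+1)>2k_r$. Lemma 4.1 shows that the best value falls by more than $k_r^{-4\Lambda}h_{k_r}$ between that time and $\nu(k_r,K+2)=\nu'$. Since $\sum_{i\ge2}i^{-2}<1$, some $k_{r+1}\in(2k_r,\nu']$ has
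$$h_{k_{r+1}}\ge k_{r+1}^{-2}\,k_r^{-4\Lambda}\,h_{k_r}.$$
This gives (15) for $r+1$. The times $k_r$ tend to infinity, contradicting $\nu'<\infty$. ∎

## 6. ERROR ANALYSIS FOR ADAPTIVE INCREMENTS

From now on the increments are given by (1). If $J$ is a subinterval adjacent to the best site at time $i$, and $g=z_i/\sqrt{|J|}$, then
$$g\le\gamma_i,\qquad \kappa_i\le g^2+g\,|\xi(J)|. \tag{16}$$
Call $i$ a *reduction time* if $z_{i+1}<z_i$. At such a time the split creates a new smallest gap, and $z_{i+1}^2=\gamma_{i+1}^2\tau_{i+1}$. By (6),
$$z_{i+1}^2\ge\frac{\gamma_i^2z_i^2}{2\kappa_i},\qquad\text{and hence}\qquad\kappa_i>\frac{\gamma_i^2}{2}. \tag{17}$$
There are infinitely many reduction times, since $z_n\le\gamma_n/\sqrt n\to0$. So the levels are unbounded and the sites are dense, as shown in [2].

Call an index $j\ge1$ *$K$-rough* if some interval $J\subset[0,1]$ satisfies
$$2^{-j-1}<|J|\le2^{-j},\qquad\operatorname{osc}(J)\ge\sqrt{K|J|},\qquad\min\nolimits_JX-M\le\operatorname{osc}(J).$$

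LEMMA 6.1. *For $K\ge1$, the probability that $j$ is $K$-rough is at most $Ce^{-cK}$.*

*Proof.* Such a $J$ lies in an interval $[s,s']\subset[0,1]$ of length $2^{1-j}$ with $s$ a multiple of $2^{-j}$. Its oscillation $Z$ satisfies $2^jZ^2\ge K/2$, and both $X(s)$ and $X(s')$ are within $2Z$ of $M$.

The increments to the left of $s$, those on $[s,s']$, and those to the right of $s'$ are independent. By the reflection principle, the last condition has conditional probability at most
$$\min\Bigl(1,\frac{2Z}{\sqrt s}\Bigr)\min\Bigl(1,\frac{2Z}{\sqrt{1-s'}}\Bigr)$$
given $Z$. Summing over $s$ gives the bound $C\,E[2^jZ^2;\ 2^jZ^2\ge K/2]\le Ce^{-cK}$. ∎

The next lemma shows that the algorithm is fast as long as the increment does not overtake the error. Counting observations by an integral of $(X-M+\varepsilon)^{-2}$ is an idea of [2], also used in [4].

LEMMA 6.2. *Let $\{\lambda_n\}$ be nondecreasing, with $\lambda_n\ge1+B_n/\gamma_n$ for all large $n$. Almost surely on the event that $\Delta_i\le z_i$ at all large reduction times,*
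$$\Delta_n\le\sqrt{2\lambda_n}\,\gamma_n\exp\Bigl(-\frac{cn}{\lambda_n^2\gamma_n^2}\Bigr)\qquad\text{for all large }n .$$

*Proof.* We first recall why, almost surely for all small $\varepsilon$,
$$\int_0^1(X(t)-M+\varepsilon)^{-2}\,dt\le5\log(1/\varepsilon). \tag{18}$$
Given $t^*$, the two sides of $X-M$ are scaled Brownian meanders [5]. The law of the meander is absolutely continuous with respect to that of a three-dimensional Bessel process $R$ on $[0,1]$ [7]. The process $e^{s/2}R(e^{-s})$ is stationary and ergodic, and $ER(1)^{-2}=1$. Thus
$$\int_0^1(R+\varepsilon)^{-2}dt\le1+\int_{\varepsilon^2}^1R^{-2}dt\sim2\log(1/\varepsilon),$$
which gives (18).

By (16) and Lemma 2.1(a), $\kappa_i\le\lambda_i\gamma_i^2$ for large $i$. Applying (17) at the last reduction time before $i$, we obtain
$$\Delta_i\le\sqrt{2\lambda_i}\,z_i \tag{19}$$
for all $i$ beyond some random $i_0$.

For $i_0\le i<n$, let $J_i$ be a shorter child of the split at time $i$. By (6), $a_i\le\sqrt{2\lambda_n}\,\gamma_n\sqrt{|J_i|}$. At the old endpoint of $J_i$, (19) gives $X-M=a_i-z_i+\Delta_i\le\sqrt{2\lambda_n}\,a_i$. Together with Lemma 2.1(a), this gives
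$$X(t)-M+\sqrt{\tau_n}\le4\lambda_n\gamma_n\sqrt{|J_i|}\qquad\text{for all }t\in J_i .$$

The $J_i$ that contain a given point in their interiors are nested, and each is at most half as long as the preceding one. Therefore, by (18),
$$n-i_0=\int_0^1\sum_{i:\,t\in J_i}\frac{dt}{|J_i|}
\le32\lambda_n^2\gamma_n^2\int_0^1\frac{dt}{(X(t)-M+\sqrt{\tau_n})^2}
\le160\lambda_n^2\gamma_n^2\log\frac1{\sqrt{\tau_n}} .$$
Combine this with (19) and $z_n\le\gamma_n\sqrt{\tau_n}$. ∎

We can now state the main result for the algorithm of [2].

THEOREM 6.1. *There are absolute constants $c,C>0$ such that, for the increments (1), the following hold almost surely.*

(a) *For all large $n$,*
$$\Delta_n\ge\exp\bigl(-e^{C\gamma_n^2}\log^Cn\bigr).$$

(b) *If $\gamma_n^2\le2\log n$ for all large $n$, then for infinitely many $n$,*
$$\Delta_n\le\exp\bigl(-e^{c\gamma_n^2}\bigr).$$

(c) *If $\sum_ne^{-\gamma_n^2}<\infty$, then for all large $n$,*
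$$\Delta_n\le\exp(-cn/\gamma_n^2).$$
*If in addition $n/\gamma_n^2$ is eventually nondecreasing, then $\Delta_n\ge\exp(-Cn/\gamma_n^2)$ for all large $n$.*

*Proof.* (a) Let $C_1,C_2$ be large constants. For each large integer $K$, let $n=n(K)$ be the largest integer with
$$C_1(\gamma_n^2+\log\log n)\le K .$$
Put $m=\lceil e^{C_2K}\rceil$ and $D=D_n\le e^{pK/C_1}$. Since the error is nonincreasing, it suffices to prove that almost surely $\Delta_n\ge8^{-m}$ for all large $K$.

Define neglected intervals with $B=C\sqrt K$, as in Lemma 3.4, and
$$\sigma_j=\min\{i\ge1:z_i\le e^{-D}2^{-j/2-1}\}.$$
Call $j\in(m,2m]$ *spoiled* if there is a $K$-rough index within distance $C_3(D+K)$ of it, where $C_3$ is an absolute constant determined below.

If $C_1$ is large, Lemma 6.1 shows that the expected number of spoiled indices is at most $me^{-cK}$ for large $K$. If $C_2$ is large, Lemma 3.3 gives the same bound for the expected number of neglected intervals. By Markov's inequality and the Borel–Cantelli lemma, both numbers are less than $m/4$ for all large $K$. For large $K$ we may also assume that $[0,1]$ is $m$-regular and that (13) and the conclusions of Lemma 2.1 hold.

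Suppose that $\Delta_n<8^{-m}$. By Lemma 2.1(b), $z_n\le\gamma_nn^5\Delta_n\le4^{-m}$. For $j\le3m$ we have $e^{-D}2^{-j/2-1}\ge4^{-m}$, so $\sigma_j\le n$. Moreover, for such $j$,
$$\Delta_{\sigma_j}\le2^{-j/2-1},\qquad\text{and}\qquad\Delta_i\le e^Dz_i\quad\text{for }i<\sigma_j, \tag{20}$$
because otherwise (13) would give $\Delta_n\ge4^{-m}$.

Let $j\in(m,2m]$ be good for $t^*$ in $[0,1]$. Let $r=2^{-j'}$ be the length in Lemma 3.4, so that $j\le j'\le j+C\log K\le3m$. By that lemma and (20), there is a neglected interval of length $r$ unless a subinterval contained in $Q_j$ is split at a time $i<\sigma_{j'}$ with $\kappa_i\ge K$. We show that in the latter case $j$ is spoiled. At such a time,
$$e^{-D}2^{-j'/2-1}<z_i\le\gamma_n2^{-j/2}. \tag{21}$$

If $\Delta_i>z_i$, take $J=I_i^*$. Then $\min_JX=M<y_i$, so $\operatorname{osc}(J)\ge\sqrt{K|J|}$. By Lemma 2.1(b) and (20),
$$z_i/\gamma_n\le\sqrt{|J|}\le n^5e^Dz_i. \tag{22}$$

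If $\Delta_i\le z_i$, take $J$ adjacent to the best site. Since $\gamma_n\le\sqrt K/2$, (16) gives $g|\xi(J)|\ge3K/4$. Hence $|\xi(J)|\ge\sqrt K$, and $g\ge1/B_n$ by Lemma 2.1(a). So (22) holds again, and
$$\min\nolimits_JX-M\le z_i\le\sqrt{K|J|}\le\operatorname{osc}(J).$$

In either case $J$ exhibits a $K$-rough index. By (21) and (22), that index is within $C_3(D+K)$ of $j$ for an absolute constant $C_3$. Thus $j$ is spoiled.

More than $m/4$ good indices are not spoiled, and they give neglected intervals of distinct lengths. This contradiction proves (a).

(b) If $\Delta_i\le z_i$ at all large reduction times, Lemma 6.2 with $\lambda_n=1+B_n$ gives
$$\Delta_n\le e^{-\sqrt n}\le\exp(-e^{\gamma_n^2/4})\qquad\text{for all large }n.$$

Otherwise, $\Delta_i>z_i$ at infinitely many reduction times $i$. At such a time, define $j$ by $2^{-j-1}<|I_i^*|\le2^{-j}$. Since the sites are dense, $j\to\infty$ with $i$. By Lemma 6.1 and the Borel–Cantelli lemma, no large $j$ is $(C\log j)$-rough. Using (17), we get
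$$\frac{\gamma_i^2}2\le\frac{\operatorname{osc}(I_i^*)^2}{|I_i^*|}\le C\log j .$$
Hence $\Delta_i\le\operatorname{osc}(I_i^*)\le e^{-j/4}\le\exp(-e^{c\gamma_i^2})$ for all large such $i$.

(c) For a subinterval $I$ that first appears at time $i$, let $y(I)$ be the number below both endpoint values with $\kappa(I;y(I))=\gamma_i^2/2$. By (4), $\min_IX<y(I)$ with conditional probability $e^{-\gamma_i^2}$. So this happens for only finitely many subintervals, and each of them is eventually split.

At any later reduction time $k$, (17) gives $y_k<y(I)\le\min_IX$ for every subinterval $I$. Thus $\Delta_k\le z_k$. Monotonicity and summability imply $\gamma_n^2\ge\log n$ for large $n$, so Lemma 6.2 applies with $\lambda_n=9$. The factor $\gamma_n$ is absorbed by (1), and the upper bound follows.

For the lower bound, let $i$ be the last reduction time before a large $n$. Let $t$ be the best site at time $i$, and put $m=\lfloor\log_2(1/z_i)\rfloor$. If $j\in(m,2m]$ is good for $t$ in $[0,1]$, then (17) and Lemma 3.2(b) show that every subinterval meeting $Q_j$ has length at most $C\ell_j/\gamma_i^2$. So the interior of $Q_j$ contains at least $c\gamma_i^2$ sites, and $i\ge c\gamma_i^2m$.

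By (17), $z_n\ge z_i/5$, and by Lemma 2.1(b), $\Delta_n\ge n^{-5}z_n/\gamma_n$. Therefore
$$\log(1/\Delta_n)\le Ci/\gamma_i^2+C\log n\le Cn/\gamma_n^2,$$
where we used that (1) implies $\log n=o(n/\gamma_n^2)$. ∎

In particular, if $\log\log n\le\gamma_n^2\le2\log n$ for all large $n$, then almost surely
$$c\le\limsup_{n\to\infty}\frac{\log\log(1/\Delta_n)}{\gamma_n^2}\le C .$$

If $\gamma_n^2\le(\log n)/(2C)$, part (a) gives $\log(1/\Delta_n)=o(n/\gamma_n^2)$ almost surely. This excludes the rate in [2, Theorem 6.2] along every sequence of stopping times tending to infinity. The gap in the argument of [2] occurs in the proof of its Theorem 4.1. There time is reindexed to count only the splits of the subinterval containing $t^*$, and the resulting limit is afterwards used at the reduction times. But that subinterval can remain unsplit through very many reductions while the algorithm refines the wrong local minimum.
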